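\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\pA}{\mathbf{A}}
\newcommand{\FA}{F_{\mathbf{A}}}
\newcommand{\Lun}{\mathrm{L_{un}}}
\newcommand{\Lhat}{\widehat{\mathrm{L}}_{\mathrm{un}}}
\newcommand{\Lsup}{\mathrm{L_{sup}}}
\newcommand{\RA}{\widehat{\mathcal{R}}_{\mathcal{A}}}
\newcommand{\Qh}{\widehat{\mathcal{Q}}}
\newcommand{\SJ}{\mathcal{S}_J}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\textbf{Generalization Bounds for Deep Contrastive Representation Learning That Improve with the Number of Negatives}}
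\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the unsupervised risk of neural networks trained on $n$ contrastive tuples with $k$ negative samples each. The norm-based bounds of Hieu, Ledent, Lei and Ku divide a spectral complexity, which can be exponential in the depth, by $\sqrt n$. We show that for networks with bounded outputs the same complexity can be divided by $(n\hat k)^{1/2}$. The number $\hat k\le k$ is computed from the data, and is at least the smaller of $k$ and the effective rank of the learned representation. The result holds for every bounded $\ell^\infty$-Lipschitz loss, provided that no latent class has probability above $1/2$. What remains at the rate $n^{-1/2}$ is the cost of describing the network's outputs on the training set. This term never exceeds the earlier bound, up to logarithms, and it can be controlled through noise stability or distillation. We also give a version without spectral norms, a downstream bound with the full sample size $nk$, and lower bounds showing that both terms are needed.
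\end{abstract}

\section{Introduction}

Contrastive Representation Learning (CRL) trains a feature map by comparing examples. The learner receives $n$ tuples $(x_j,x_j^+,x_{j1}^-,\dots,x_{jk}^-)$, in which the positive $x_j^+$ resembles the anchor $x_j$ and the $k$ negatives do not. It then looks for a map $f:\X\to\R^d$ with small empirical unsupervised risk
\[
\Lhat(f)=\frac1n\sum_{j=1}^n\ell\Big(\big\{f(x_j)^\top(f(x_j^+)-f(x_{ji}^-))\big\}_{i=1}^k\Big).
\]
The usual choices of $\ell$ are the hinge loss $\max_i(1-v_i)_+$ and the logistic loss $\log(1+\sum_ie^{-v_i})$. In applications $k$ is often in the thousands \cite{chen}.

The theory has approached this regime in stages. The bound of Arora et al.\ \cite{arora19} on the population risk $\Lun$ grows like $\sqrt k$. Lei et al.\ \cite{lei} made the growth logarithmic. For deep networks, Hieu, Ledent, Lei and Ku \cite{hllk} kept the logarithmic growth and replaced a product of Frobenius norms by a spectral complexity $\RA$. Their strongest norm-based result \cite[Theorem 3]{hllk}, for losses in $[0,1]$, has the form
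\begin{equation}\label{eq:old}
\Lun(\FA)-\Lhat(\FA)\le\tO\bigg(\frac{\eta b_L^2\RA}{\sqrt n}+\frac1{\sqrt n}\bigg)+\frac{\mathcal I}{n}.
\end{equation}
Here $\eta$ is the Lipschitz constant of the loss, $b_L$ bounds the outputs, and $\mathcal I$ counts the tuples with large activations. In \eqref{eq:old}, a data set of $n(k+2)$ points is worth no more than one of $3n$ points.

One cannot simply replace $n$ by $nk$, because a network can overfit the $n$ positive pairs. However, the complexity in \eqref{eq:old} serves two purposes. It pays for describing the outputs on the training set. It also rules out networks that look simple on the training set and behave differently elsewhere. The second task concerns single inputs, so every negative sample can contribute to it.

In this work we separate the two tasks, and replace the main term of \eqref{eq:old} by
\begin{equation}\label{eq:new}
\frac{\eta b_L\min\{\Qh,\;b_L\RA\}}{\sqrt n}+\frac{\eta b_L^2\RA}{\sqrt{n\hat k}}.
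\end{equation}
The \emph{coding complexity} $\Qh$ depends on the network only through its outputs on the training set. The \emph{effective number of negatives} $\hat k\in[1,k]$ is obtained from one eigenvalue computation. The gain over \eqref{eq:old} depends on the trained network and can be as large as $\sqrt k$. Our lower bounds show that no gain is possible for all networks at once.

The proof builds a surrogate of complexity $\Qh$ that agrees with the network on the training set. The negatives certify that the mean \emph{squared} distance between the two is of order $b_L^2\RA^2/(nk)$. This alone gains nothing, since an $\ell^\infty$-Lipschitz loss sees the worst of $k$ errors, which costs a factor $\sqrt k$. The gain arises because the error at a negative enters the loss only through its inner product with a nearly independent anchor. When the anchors occupy many directions, that inner product is small.

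\section{Related Work}

Besides \cite{arora19,lei,hllk}, two recent papers examine the role of $k$. Li et al.\ \cite{li26} obtain a bound of order $1/k+1/\sqrt n$ for a log-sum-exp loss. Their $1/k$ term is the bias relative to a risk with infinitely many negatives, while the complexity of the network is still divided by $\sqrt n$. Whiteley \cite{whiteley} shows that the generalization error of InfoNCE stabilizes as $k$ grows. Hieu and Ledent \cite{hl25,hl26} treat tuples formed from a reusable pool of examples. We know of no earlier bound in the present model in which the negatives increase the sample size that divides the spectral complexity.

Spectral complexity goes back to Bartlett et al.\ \cite{bft} and Neyshabur et al.\ \cite{nbs}, with data-dependent refinements in \cite{nk,wm19,wm20,ledent}. Compression bounds \cite{arora18} apply to a compressed network, and transferring them to the original one has a further statistical cost \cite{suzuki}. The idea of paying that cost with unlabeled data appears in K\"a\"ari\"ainen \cite{kaar}, Hsu et al.\ \cite{hsu} and Bazinet et al.\ \cite{bazinet}. The closest of these to our work is \cite[Lemma 1.1]{hsu}, which controls an $L^1$ distance between two classifiers on an auxiliary sample. Used directly on our $nk$ negatives, such an estimate would be multiplied by $k$ and give the rate $\sqrt{k/n}$, which is worse than \eqref{eq:old}. Our additions are the second-moment estimate for a surrogate that interpolates the network, the spectral argument that turns it into a gain, and the lower bounds.

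We also borrow several tools. Measuring one hypothesis by prior masses at several scales is the idea of PAC-Bayesian chaining \cite{ab} and of pointwise complexity \cite{lixu}. Gaussian approximation of linear predictors comes from \cite{lst}. The stability condition in Section~\ref{sec:stable} is adapted from the all-layer margin of Wei and Ma \cite{wm20}.

\section{Problem Formulation}

We use the model of \cite{hllk}. Let $\rho$ be a distribution on a countable set of latent classes, and let $\mathcal D_c$ be the law of an input of class $c$ on $\X\subseteq\R^{d_0}$. Put
\[
\mu=\sum_c\rho(c)\mathcal D_c,\qquad \bar{\mathcal D}_c=\frac{\mu-\rho(c)\mathcal D_c}{1-\rho(c)}.
\]
A tuple is generated by drawing $c\sim\rho$ and then, independently, $x,x^+\sim\mathcal D_c$ and $x_1^-,\dots,x_k^-\sim\bar{\mathcal D}_c$. The data are $n\ge2$ independent tuples, whose classes $c_1,\dots,c_n$ are not observed.

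\begin{definition}[Unsupervised risk]
For a fresh tuple, $\Lun(f)=\E\,\ell\big(\{f(x)^\top(f(x^+)-f(x_i^-))\}_{i=1}^k\big)$.
\end{definition}

Throughout, $\ell:\R^k\to[0,M]$ satisfies
\[
|\ell(v)-\ell(\bar v)|\le\eta\|v-\bar v\|_\infty,\qquad |\ell(v)-\ell(\bar v)|\le\eta_2\|v-\bar v\|_2,\qquad 0<\eta_2\le\eta .
\]
The second condition is no restriction, since $\eta_2=\eta$ is always allowed. When the outputs have norm at most $R$, the hinge and logistic losses are unaffected by truncation at $M=1+2R^2+\log(k+1)$, so both are covered with $\eta=1$.

We make one assumption that is absent from \cite{hllk}:
\begin{equation}\label{eq:ass}
\rho(c)\le1/2\quad\text{for every class }c.
\end{equation}
It gives $\bar{\mathcal D}_c\le2\mu$, and it excludes a dominant class that supplies most anchors and few negatives.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
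\toprule
\textbf{Reference}&\textbf{Risk}&\textbf{Leading terms}&\textbf{Result}\\
\midrule
\cite{hllk}&Unsupervised&$\eta b_L^2\RA\,n^{-1/2}$&Eq.~\eqref{eq:old}\\
\midrule
This work&Unsupervised&$\eta b_L\Qh\,n^{-1/2}+\eta b_L^2\RA\,(n\hat k)^{-1/2}$&Thm.~\ref{thm:main}\\
This work&Unsupervised&$\eta b_L\Qh\,n^{-1/2}+\eta b_L\mathcal K\,(n\hat k)^{-1/2}$&Thm.~\ref{thm:local}\\
This work&Downstream&$\eta b_L\Qh\,n^{-1/2}+\eta b_L^2\RA\,(nk)^{-1/2}$&Cor.~\ref{cor:down}\\
\bottomrule
\end{tabular}
\caption{Bounds for networks with outputs of norm at most $2b_L$, up to logarithms. The quantity $\Qh$ may be capped at $b_L\RA$, or at $\mathcal K$ in Theorem~\ref{thm:local}. The quantity $\mathcal K$ contains no spectral norms of the weights.}
\end{table}

\section{Main Results}

\subsection{Contributions}

\begin{enumerate}
\item \textbf{Basic bound (Theorem~\ref{thm:main}).} We prove \eqref{eq:new}. Under \eqref{eq:ass} and up to logarithms, it implies Theorems 1, 2 and 3 of \cite{hllk}.
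\item \textbf{Stability and distillation (Proposition~\ref{prop:codes} and Theorem~\ref{thm:local}).} We bound $\Qh$ by properties of the network on the training set. We then remove the spectral norms from the second term as well.
\item \textbf{Lower bounds (Theorem~\ref{thm:lower}).} The rate $(n\hat k)^{-1/2}$ is attained over the whole range of $\hat k$, and the first term cannot benefit from the negatives.
\item \textbf{Downstream classification (Corollary~\ref{cor:down}).} For the best linear classifier on the representation, $\hat k$ can be replaced by $k$.
\end{enumerate}

\subsection{Notations}

Vector norms without a subscript are Euclidean. Fix widths $d_0,\dots,d_L=d$, reference matrices $M^{(l)}\in\R^{d_l\times d_{l-1}}$, and $\rho_l$-Lipschitz activations $\sigma_l:\R^{d_l}\to\R^{d_l}$. Weights $\pA=(A^{(1)},\dots,A^{(L)})$ define
\[
\FA^{1\to0}(x)=x,\qquad \FA^{1\to l}(x)=\sigma_l\big(A^{(l)}\FA^{1\to l-1}(x)\big),\qquad \FA=\FA^{1\to L}.
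\]
For positive $a_l,s_l$, let $\mathcal A$ be the set of weights with $\|A^{(l)}\|_\sigma\le s_l$ and $\|(A^{(l)}-M^{(l)})^\top\|_{2,1}\le a_l$ for all $l$. Here $\|\cdot\|_\sigma$ is the spectral norm, and $\|A^\top\|_{2,1}$ is the sum of the norms of the rows of $A$. Given positive $b_0,\dots,b_L$, the complexity in \eqref{eq:old} is
\[
\RA=\bigg[\sum_{l=1}^L(a_lb_{l-1}\hat\rho_l)^{2/3}\bigg]^{3/2},\qquad
\hat\rho_l=\rho_l\max_{l\le u\le L}\frac1{b_u}\prod_{m=l+1}^u\rho_ms_m .
\]

Let $R=2b_L$, let $\Ball\subset\R^d$ be the closed ball of radius $R$ about the origin, and let $\Pi$ be the projection onto $\Ball$. For $J\subseteq[n]$, let $\SJ$ be the set of points in the tuples indexed by $J$, and put $\|f\|_J=\max_{x\in\SJ}\|f(x)\|$. Let $W=\max_{1\le l\le L}d_l$ and $T=\lceil\log_4n\rceil$. The symbols $\lesssim$ and $\mathcal O$ hide absolute constants. The symbol $\tO$ also hides a fixed power of $\log(2nkLW/\delta)$, where $\delta\in(0,1)$ is the failure probability.

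\subsection{Basic Bound}

The two empirical quantities in \eqref{eq:new} are defined for $f:\X\to\Ball$ and $J\subseteq[n]$ with $\|f\|_J\le b_L$.

\begin{definition}[Coding complexity]
A \emph{code} is a sequence of random maps $g_t:\X\to\R^d$, $t\ge1$, independent of the data. The number $\Qh=\Qh(f,J)$ is the least $Q\ge0$ such that, for the given data,
\[
\Prob_{g_t}\big(\|\Pi g_t-f\|_J\le2^{-t}Q\big)\ge\exp(-4^t)\qquad\text{for }1\le t\le T.
\]
\end{definition}

In other words, the training outputs can be described to accuracy $\epsilon$ with about $\Qh^2/\epsilon^2$ nats. Nothing is required of $f$ outside the training set.

\begin{definition}[Effective number of negatives]
Let
\[
\widehat\Sigma=\frac1{nk}\sum_{j\in J}\sum_{i=1}^kf(x_{ji}^-)f(x_{ji}^-)^\top,\qquad
\hat\lambda=\|\widehat\Sigma\|_\sigma,\qquad
\hat k=\min\bigg\{k,\ \frac{\eta^2}{\eta_2^2}\cdot\frac{b_L^2}{\hat\lambda}\bigg\},
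\]
with $\hat k=k$ if $\hat\lambda=0$.
\end{definition}

Since $\operatorname{tr}\widehat\Sigma\le b_L^2$, the number $\hat k$ is at least the smaller of $k$ and the effective rank $\operatorname{tr}\widehat\Sigma/\|\widehat\Sigma\|_\sigma\ge1$. This holds for every loss. For an averaged loss $k^{-1}\sum_i\psi(v_i)$ with $\eta$-Lipschitz $\psi$, we can take $\eta_2=\eta/\sqrt k$, and then $\hat k=k$ for every representation.

\begin{theorem}\label{thm:main}
Fix $b_0,\dots,b_L>0$ and a code. With probability at least $1-\delta$, the following holds for all $\pA\in\mathcal A$ and all $J\subseteq[n]$ such that $\|\FA^{1\to l}\|_J\le b_l$ for $0\le l\le L$. The map $f=\Pi\FA$ satisfies
\begin{equation}\label{eq:main}
\Lun(f)-\Lhat(f)\le\tO\bigg(\frac{\eta b_L\min\{\Qh,\,b_L\RA\}}{\sqrt n}+\frac{\eta b_L^2\RA}{\sqrt{n\hat k}}+\frac{M(n-|J|)}{n}+\frac M{\sqrt n}\bigg).
\end{equation}
If $\FA$ takes its values in $\Ball$, then $f=\FA$. In general, \eqref{eq:main} holds for $\FA$ itself after adding $\tO(M\RA^2/n)$.
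\end{theorem}

\begin{remark}
The largest admissible $J$ has $n-|J|=\mathcal I$. The bound \eqref{eq:old} assumes $M=1$ and $\eta,b_L\ge1$. In that case $M\RA^2/n$ is at most the square of its main term, and so is dominated whenever \eqref{eq:old} is informative. Since $\hat k\ge1$, Theorem~\ref{thm:main} implies \eqref{eq:old} up to logarithmic factors, which now also multiply $\mathcal I/n$.
\end{remark}

\begin{remark}
Suppose that $\sigma_l(0)=0$ and that $\|x\|\le B_x$ on $\X$. Taking $b_l=B_x\prod_{m\le l}\rho_ms_m$ allows $J=[n]$ and gives $f=\FA$. The second term of \eqref{eq:main} becomes
\[
\frac{\eta B_x^2}{\sqrt{n\hat k}}\prod_{m=1}^L\rho_m^2s_m^2\bigg[\sum_{l=1}^L\Big(\frac{a_l}{s_l}\Big)^{2/3}\bigg]^{3/2},
\]
which is the main term of \cite[Theorem 1]{hllk} with $n\hat k$ in place of $n$. Lowering $b_L$ alone gives the corresponding improvement of \cite[Theorem 2]{hllk}.
\end{remark}

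\subsection{Stability and Distillation}\label{sec:stable}

Any code may be used in Theorem~\ref{thm:main}, and several codes can be combined by a union bound. We describe three. Given $\kappa_1,\dots,\kappa_L>0$, call $\pA$ \emph{stable at} $x$ if $\|\FA(x)\|\le b_L$ and
\begin{equation}\label{eq:stable}
\|\Pi F_{\pA+\mathbf E}(x)-\FA(x)\|\le\sum_{l=1}^L\kappa_l\|E^{(l)}\|_\sigma\qquad\text{for all perturbations }\mathbf E=(E^{(l)})_{l\le L}.
\end{equation}
The left side is at most $3b_L$, so only small perturbations are constrained.

\begin{proposition}\label{prop:codes}
Let $\pA$ and $J$ be as in Theorem~\ref{thm:main}. Each of the following holds for a code that does not depend on $\pA$ or $J$.
\begin{enumerate}
\item[(i)] \emph{Gaussian noise.} Fix $\tau_l>0$, and let $\mathbf Z$ have independent $N(0,\tau_l^2)$ entries in layer $l$. Suppose that $\sum_l\|A^{(l)}-M^{(l)}\|_{Fr}^2/\tau_l^2\le1$ and
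\[
\Prob_{\mathbf Z}\big(\|\Pi F_{\pA+2^{-t}\mathbf Z}-\FA\|_J\le2^{-t}Q\big)\ge3/4\qquad\text{for }1\le t\le T.
\]
Then $\Qh\le Q$.
\item[(ii)] \emph{Stability.} Fix $\kappa_l>0$. If $\pA$ is stable at every point of $\SJ$, then $\Qh\le\tO\big([\sum_l(a_l\kappa_l)^{2/3}]^{3/2}\big)$.
\item[(iii)] \emph{Distillation.} Fix a second network class of depth at most $L$ and width at most $W$, with output bound $b_L$ and complexity $\widehat{\mathcal R}_{\mathcal A'}$. Suppose that one of its members $G$ obeys its own activation bounds on $\SJ$ and has $\|G-\FA\|_J\le\epsilon$. Then $\Qh\le\tO(b_L\widehat{\mathcal R}_{\mathcal A'})+2\epsilon\sqrt n$.
\end{enumerate}
\end{proposition}

The quantity in (i) involves neither spectral nor $(2,1)$-norms, and it can be estimated by sampling noise at $T$ scales. The resulting bound still concerns the deterministic network. It needs no smoothness of the activations and no lower bound on the pre-activations.

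Stability can also replace the product of spectral norms in the second term. The price is a square root of the width, as in \cite{wm20}.

\begin{theorem}\label{thm:local}
Fix $b_L,\alpha_l,\kappa_l>0$ and a code, and put
\[
\mathcal K=\bigg[\sum_{l=1}^L\Big(\kappa_l\alpha_l\sqrt{d_{l-1}+d_l}\Big)^{2/3}\bigg]^{3/2}.
\]
With probability at least $1-\delta$, the conclusions of Theorem~\ref{thm:main} hold with $\mathcal K/b_L$ in place of $\RA$, for all $\pA$ with $\|A^{(l)}-M^{(l)}\|_{Fr}\le\alpha_l$ for every $l$, and all $J$ such that $\pA$ is stable at every point of $\SJ$.
\end{theorem}

\begin{remark}
The constants $\kappa_l$ can be exponentially smaller than the product of spectral norms. Take ReLU layers $A^{(l)}=\big(\begin{smallmatrix}I&0\\-\mathbf 1^\top&2\end{smallmatrix}\big)$, inputs $(y,0)$ with $y\ge0$ and $\|y\|=1$, and $b_l=1$. Then $\hat\rho_1\ge2^{L-1}$. If $\epsilon=\sum_l\|E^{(l)}\|_\sigma\le1$, the last unit of each layer stays inactive, and the output moves by at most $e^\epsilon-1\le2\epsilon$. Hence \eqref{eq:stable} holds with $\kappa_l=3$.
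\end{remark}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $\eta>0$ and $0<a\le\sqrt n$. In each case below there are a class of two-layer ReLU networks with $b_0=b_1=b_2=2$ and $3a\le\RA\le4a$, a distribution satisfying \eqref{eq:ass}, and a loss with $M=1$ and $\ell^\infty$-Lipschitz constant $\eta$, with the following property. With probability at least $3/4$, the class contains a network $\FA$ that obeys the activation bounds on all of $\X$, has $\Lhat(\FA)=0$, and satisfies the stated conclusion with $J=[n]$.
\begin{enumerate}
\item[(a)] Let $m\ge1$ and $d\ge2$ be integers with $md\le k$ and $n\ge3d\log(10d)$. Then $\eta_2=\eta/\sqrt m$, $\Qh=0$ for a fixed code, $md\le\hat k\le4md$, and
\[
\Lun(\FA)\gtrsim\min\big\{1,\ \eta a\,(n\hat k)^{-1/2}\big\}.
\]
\item[(b)] For any $k$, we have $\hat k=k$ and $\Lun(\FA)\gtrsim\min\{1,\ \eta a\,n^{-1/2}\}$.
\end{enumerate}
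\end{theorem}

Part (a) shows that the second term of \eqref{eq:main} has the right dependence on both $\eta_2$ and $\hat\lambda$. For a concrete case, take $m=\eta=1$, $d=k$ and $a=\sqrt n$. The loss in the construction is then the hinge loss truncated at $1$. The bound \eqref{eq:old} is vacuous, whereas \eqref{eq:main} gives $\tO(k^{-1/2})$, which is the true order of the gap. Part (b) shows that the first term of \eqref{eq:main} cannot be divided by any positive power of $\hat k$.

\begin{remark}
Theorem 4 of \cite{hllk} states a parameter-counting bound in terms of $\mathcal W=\sum_{l=1}^Ld_l$. Part (b) with $\eta=1$ and $a=\sqrt n$ has $\mathcal W=5$, spectral norms at most $\sqrt n$, and a gap of constant order. As a uniform bound, that theorem should therefore be read with the number of weights $\sum_ld_ld_{l-1}$, which is the form used in \cite{li26}.
\end{remark}

\subsection{Downstream Classification}

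Draw $c\sim\rho$ and $x\sim\mathcal D_c$. Given $c$, draw competing classes $c_1^-,\dots,c_k^-$ independently from $\rho$ conditioned to differ from $c$.

\begin{definition}[Supervised risk]
For class vectors $w=(w_c)$, let
\[
\Lsup(f,w)=\E\,\ell\Big(\big\{f(x)^\top(w_c-w_{c_i^-})\big\}_{i=1}^k\Big).
\]
Let $\Lsup(f)$ be the infimum of $\Lsup(f,w)$ over all $w$ with every $w_c\in\Ball$.
\end{definition}

This is the risk of the best bounded linear classifier, whereas \cite{arora19,hllk} state their bounds for the mean classifier. It evaluates the network at one point only, so the full gain of $\sqrt k$ holds for every representation.

\begin{corollary}\label{cor:down}
Suppose that $\ell$ is convex on $[-2R^2,2R^2]^k$. With probability at least $1-\delta$, all $\pA$ and $J$ as in Theorem~\ref{thm:main} satisfy
\[
\Lsup(\FA)\le\Lhat(\FA)+\tO\bigg(\frac{\eta b_L\min\{\Qh,b_L\RA\}}{\sqrt n}+\frac{\eta b_L^2\RA}{\sqrt{nk}}+\frac{M\RA^2}{nk}+\frac{M(n-|J|)}n+\frac M{\sqrt n}\bigg).
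\]
\end{corollary}

\section{Conclusion and Further Works}

The negative samples in a contrastive data set also serve as unlabeled data. They certify that a network behaves on new inputs as it does on the training set, and this increases the sample size in the spectral term from $n$ to $n\hat k$. The improvement is substantial when the training outputs are compressible and $\hat k$ is large. Otherwise our bound has the same order as that of \cite{hllk}. We have not measured $\Qh$ or $\hat k$ on trained networks, and doing so is a natural next step. It also remains open to obtain a similar gain for tuples built from a shared pool \cite{hl25,hl26}, and to prove a form of Theorem~\ref{thm:local} with $(2,1)$-norms.

\appendix

\section{Table of Notations}

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
\hline
\textbf{Notation}&\textbf{Description}\\
\hline
$\E_\mu$&Expectation over one input drawn from $\mu$\\
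$R$, $\Ball$, $\Pi$&$R=2b_L$, the ball of radius $R$, and the projection onto it\\
$\SJ$, $\|\cdot\|_J$&The points of the tuples in $J$, and the maximum norm over them\\
$\Lambda$, $\beta_J$&$\Lambda=\log(2nk/\delta)>1$ and $\beta_J=(n-|J|+1)\Lambda$\\
$t_0$, $T$, $T'$&$\lceil\log_4\Lambda\rceil$, $\lceil\log_4n\rceil$ and $\lceil\log_4(nk)\rceil$; note that $T'\lesssim\Lambda$\\
$\Gamma(f)$&The gap $\Lun(f)-\Lhat(f)$\\
\hline
\end{tabular}
\end{center}
All maps are measurable, and random maps are jointly measurable.

\section{Randomized Covering Bounds}

We need approximations that are valid both on the sample and on most of the population. In this section we construct them at random. The arguments combine the Gaussian approximation of \cite{lst} with the layerwise scheme of \cite{bft,hllk}.

We use two elementary facts. First, let $Z\sim N(0,\Sigma)$ be nondegenerate and let $U=-U$ be a Borel set. Changing variables and using symmetry gives
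\begin{equation}\label{eq:shift}
\Prob(Z-w\in U)=e^{-w^\top\Sigma^{-1}w/2}\,\E\big[\mathbf 1_U(Z)\cosh(w^\top\Sigma^{-1}Z)\big]\ge e^{-w^\top\Sigma^{-1}w/2}\,\Prob(Z\in U).
\end{equation}
Second, let $y_l,\gamma_l,\epsilon>0$ and $Y=[\sum_l(y_l\gamma_l)^{2/3}]^{3/2}$. The radii $r_l=(\epsilon/\gamma_l)(y_l\gamma_l/Y)^{2/3}$ satisfy
\begin{equation}\label{eq:alloc}
\sum_l\gamma_lr_l=\epsilon,\qquad\sum_l\frac{y_l^2}{r_l^2}=\frac{Y^2}{\epsilon^2}.
\end{equation}

\begin{lemma}[One layer]\label{lem:layer}
Let $a,r>0$ and $\zeta\in(0,1)$. There is a random matrix $V\in\R^{m\times p}$ such that, for every $\Delta$ with $\|\Delta^\top\|_{2,1}\le a$ and every probability measure $\nu$ on $\R^p$,
\[
\Prob\Big(\nu\{z:\|(V-\Delta)z\|>r\|z\|\}\le\zeta\Big)\ge\exp\Big(-\frac{10a^2}{r^2}\log\frac{4m}\zeta\Big).
\]
\end{lemma}

\begin{proof}
Let $\theta=r^2/(2a)$, $N=\lfloor a/\theta\rfloor$ and $\omega=2\log(4m/\zeta)$. For the rows $\Delta_u$ of $\Delta$, put $q_u=\lfloor\|\Delta_u\|/\theta\rfloor$, so that $\sum_uq_u\le N$. Let $\Delta'$ be $\Delta$ with the rows having $q_u=0$ set to zero. Then $\|\Delta-\Delta'\|_{Fr}^2\le\theta a=r^2/2$. If $N=0$, take $V=0$.

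Otherwise let $\tau^2=r^2/(2N\omega)$. Draw $q'$ uniformly from the nonnegative integer vectors of length $m$ with sum at most $N$. There are at most $(m+1)^N$ of these. Given $q'$, draw independent rows $V_u\sim N(0,q'_u\tau^2I)$.

Condition on $q'=q$, and work in the space of matrices supported on the rows with $q_u\ge1$. Let $U$ be the symmetric set of matrices $Z$ in this space with $\nu\{z:\|Zz\|^2>r^2\|z\|^2/2\}\le\zeta$. For fixed $z$ we have $\|Vz\|^2=\tau^2\|z\|^2\sum_uq_uG_u^2$ with standard normal $G_u$. This is at most $r^2\|z\|^2/2$ unless $\max_uG_u^2>\omega$, an event of probability at most $2me^{-\omega/2}=\zeta/2$. By Fubini's theorem and Markov's inequality, $\Prob(V\in U\mid q'=q)\ge1/2$.

When $q_u\ge1$ we have $\|\Delta_u\|\le2q_u\theta$, and therefore
\[
\sum_{u:\,q_u\ge1}\frac{\|\Delta_u\|^2}{2q_u\tau^2}\le\frac{2\theta^2N}{\tau^2}\le\frac{4a^2\omega}{r^2}.
\]
Also $2(m+1)^N\le(4m)^N\le e^{a^2\omega/r^2}$. By \eqref{eq:shift}, the event $\{q'=q,\ V-\Delta'\in U\}$ has probability at least $e^{-5a^2\omega/r^2}$. On this event, $V-\Delta'$ and $\Delta-\Delta'$ are supported on disjoint rows. Hence $\|(V-\Delta)z\|^2\le r^2\|z\|^2$ outside a set of $\nu$-measure at most $\zeta$.
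\end{proof}

\begin{lemma}[All layers]\label{lem:net}
Let $r_1,\dots,r_L>0$ and $\chi=10\log(12WLn(k+2))$. There are random weights $\bar\pA$, independent of the data, with the following property. For every data set and every $\pA\in\mathcal A$, with probability at least $\exp(-\chi\sum_la_l^2/r_l^2)$, the activations $\bar z_l=F_{\bar\pA}^{1\to l}(x)$ satisfy
\begin{equation}\label{eq:close}
\|(\bar A^{(l)}-A^{(l)})\bar z_{l-1}\|\le r_l\|\bar z_{l-1}\|\qquad(1\le l\le L)
\end{equation}
at every sample point $x$, and for all $x$ outside a set of $\mu$-measure at most $1/(nk)$.
\end{lemma}

\begin{proof}
Let $\zeta=1/(3Ln(k+2))$ and $\bar A^{(l)}=M^{(l)}+V_l$, where the $V_l$ are independent and given by Lemma~\ref{lem:layer} with parameters $a_l,r_l,\zeta$. Let $\nu$ be the average of $\mu$ and the empirical measure of the $n(k+2)$ sample points. Conditionally on $V_1,\dots,V_{l-1}$, apply Lemma~\ref{lem:layer} to $\Delta=A^{(l)}-M^{(l)}$ and the image of $\nu$ under $F_{\bar\pA}^{1\to l-1}$. Multiplying the conditional probabilities shows that, with the stated probability, \eqref{eq:close} fails on a set of $\nu$-measure at most $1/(3n(k+2))$. Such a set contains no sample point and has $\mu$-measure at most $1/(nk)$.
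\end{proof}

\section{A General Bound}

The argument of this section does not depend on the architecture. The network class enters through approximations that may abstain, which we indicate by the symbol $\star$. Fix a code, a number $K>0$, and random maps $h_t:\X\to\Ball\cup\{\star\}$, $t\ge1$, independent of the data.

\begin{definition}
A pair $(f,J)$ with $f:\X\to\Ball$ and $\|f\|_J\le R/2$ is \emph{certified} for the given data if, for each $t\ge1$, the following hold together with probability at least $\exp(-4^t)$ over $h_t$:
\begin{enumerate}
\item[(C1)] $h_t(x)\ne\star$ and $\|h_t(x)-f(x)\|\le2^{-t}K$ for all $x\in\SJ$;
\item[(C2)] $\mu\{x:h_t(x)\ne\star,\ \|h_t(x)-f(x)\|>2^{-t}K\}\le1/(nk)$.
\end{enumerate}
\end{definition}

\subsection{Construction of the Surrogate}

\begin{proposition}\label{prop:sur}
With probability at least $1-\delta$, the following holds for every certified pair $(f,J)$ with $\beta_J\le n/32$. Put $Q=\min\{\Qh,K\}+K/\sqrt{nk}$. There are a map $f':\X\to\Ball$, a set $\Omega\subseteq\X$ and a decomposition $f'=p+q$ such that
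\begin{enumerate}
\item[(a)] $f'=f$ on $\SJ$, and $\Gamma(f')\lesssim\Lambda\eta RQ/\sqrt n+M\sqrt{\Lambda/n}$;
\item[(b)] $\mu(\Omega)\lesssim\beta_J/(nk)$ and $\E_\mu\big[\|f-f'\|^2\mathbf 1_{\Omega^c}\big]\lesssim\Lambda K^2/(nk)$;
\item[(c)] $\|\E_\mu pp^\top\|_\sigma\lesssim\hat\lambda+R^2/k$ and $\E_\mu\|q\|\lesssim Q/\sqrt n$;
\item[(d)] $\mu\{\|f\|=R\}\lesssim(K^2/R^2+\beta_J)/(nk)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $\Lambda\le n/32$, since otherwise no pair qualifies. Then $1\le t_0\le T\le T'$. Below, $t$ ranges over $t_0,\dots,T'$, so $4^t\ge\Lambda$. The latent classes $c_j$ are regarded as part of the data.

\medskip\noindent\textbf{1. Finite lists.}
Let $\mathcal H_t$ consist of $\lceil\exp(2\cdot4^t)\rceil$ independent copies of $h_t$. Let $\mathcal G_t$ consist of as many independent copies of $\Pi g_t$, together with the members of $\mathcal H_t$ with $\star$ replaced by $0$. These lists are independent of the data. Say that they \emph{catch} a certified pair if each $\mathcal H_t$ contains a map satisfying (C1) and (C2), and each $\mathcal G_t$ with $t\le T$ contains a map $g$ with $\|g-f\|_J\le2^{-t}\min\{\Qh,K\}$. For fixed data and a fixed certified pair, the probability of not being caught is at most
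\begin{equation}\label{eq:catch}
2\sum_{t\ge1}\exp\big(-e^{4^t}\big)<\tfrac12 .
\end{equation}

\medskip\noindent\textbf{2. Chains and test functions.}
A \emph{chain} is specified by a number $C\in\{2^{-i}K:0\le i\le T'\}$ and maps $\bar g_t\in\mathcal G_t$ for $t_0\le t\le T$. For these $t$, put $\epsilon_t=2^{-t}C$. Let $u_{t_0}=\bar g_{t_0}$. For $t_0<t\le T$, let $u_t(x)$ be the point nearest to $\bar g_t(x)$ in the ball of radius $3\epsilon_t$ about $u_{t-1}(x)$. For $t>T$, set $u_t=u_T$ and $\epsilon_t=\epsilon_T$. The nearest point lies on the segment between the center and the target, so every $u_t$ takes values in $\Ball$. There are $\exp(\mathcal O(4^t))$ choices for a chain up to level $t$.

Let $\Phi_t$ consist of the following functions from $\X$ to $[0,1]$, over all chains and all $h\in\mathcal H_t$:
\begin{enumerate}
\item[(I)] the indicator of $\{h=\star\text{ or }\|h-u_t\|>2^{-t}K+\epsilon_t\}$;
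\item[(II)] the indicator of $\{h=\star\text{ or }\|h\|>3R/4\}$;
\item[(III)] if $t=T$, the functions $\|P_ru_T\|^2/R^2$ for $1\le r\le\min\{k,d\}$, where $P_r$ projects onto the top $r$ eigenvectors of $\E_\mu u_Tu_T^\top$, with ties broken by a fixed rule.
\end{enumerate}
The family $\Phi_t$ does not depend on the data, and $\log|\Phi_t|\lesssim4^t$.

\medskip\noindent\textbf{3. Concentration.}
Condition on the lists. We claim that, for suitable absolute constants, the following hold together with probability at least $1-\delta/2$.
\begin{enumerate}
\item[(E1)] No class occurs more than $3n/4$ times among $c_1,\dots,c_n$.
\item[(E2)] Every chain has $\Gamma(u_{t_0})\lesssim M\sqrt{\Lambda/n}$, and $\Gamma(u_t)-\Gamma(u_{t-1})\lesssim\eta RC/\sqrt n$ for $t_0<t\le T$.
\item[(E3)] For all $t$, all $\phi\in\Phi_t$ and all $J$ with $\beta_J\le n/32$,
\[
\E_\mu\phi\le\frac{16}{nk}\sum_{j\in J}\sum_{i=1}^k\phi(x_{ji}^-)+\mathcal O\Big(\frac{4^t+\beta_J}{nk}\Big).
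\]
\end{enumerate}

For (E1), enumerate the classes and split them into three groups: the longest initial segment of mass at most $1/2$, the next class, and the rest. By \eqref{eq:ass}, each group has mass at most $1/2$. Hoeffding's inequality bounds the failure probability by $3e^{-n/8}\le3e^{-4\Lambda}$.

For (E2), suppose that two maps into $\Ball$ differ by at most $\epsilon$ everywhere. Then each score $f(x)^\top(f(x^+)-f(x_i^-))$ changes by at most $4R\epsilon$, so
\begin{equation}\label{eq:lip}
\text{their losses on any tuple differ by at most }4\eta R\epsilon .
\end{equation}
Thus the losses of $u_t$ and $u_{t-1}$ differ by at most $12\eta R\epsilon_t$. Hoeffding's inequality and a union bound give a deviation of $\mathcal O(\eta R\epsilon_t\sqrt{4^t/n})=\mathcal O(\eta RC/\sqrt n)$ for all chains, except with probability $\exp(-4^{t+1})$. At level $t_0$ we use the range $[0,M]$ and $4^{t_0}<4\Lambda$ in the same way. The total failure probability is at most $2e^{-4\Lambda}$.

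For (E3), condition also on classes that satisfy (E1). The negatives are now independent. Since $|J|\ge7n/8$, each class differs from $c_j$ for at least $n/8$ indices $j\in J$. As $\bar{\mathcal D}_{c}\ge\sum_{c'\ne c}\rho(c')\mathcal D_{c'}$, it follows that
\[
\sum_{j\in J}\bar{\mathcal D}_{c_j}\ge\frac n8\,\mu .
\]
A random variable $Y\in[0,1]$ satisfies $\E e^{-Y}\le1-\E Y/2\le e^{-\E Y/2}$. By Markov's inequality, for fixed $\phi$, $J$ and $y>0$,
\[
\Prob\bigg(\sum_{j\in J}\sum_{i=1}^k\phi(x_{ji}^-)+y<\frac{nk}{16}\E_\mu\phi\bigg)\le e^{-y}.
\]
Take $y=\log|\Phi_t|+4^{t+1}+2\beta_J$. There are at most $n^I$ sets $J$ with $n-|J|=I$, so $\sum_Je^{-2\beta_J}\le1$. The total failure probability is again at most $2e^{-4\Lambda}$. Since $7e^{-4\Lambda}\le\delta/2$, the claim follows.

By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the data are such that (E1)--(E3) hold with probability at least $1/2$ over the lists. Fix such data and any certified pair with $\beta_J\le n/32$. By \eqref{eq:catch}, some realization of the lists satisfies (E1)--(E3) and catches the pair. We fix that realization for the rest of the proof.

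\medskip\noindent\textbf{4. Proof of (a).}
Let $C$ be the smallest admissible value that is at least $\min\{\Qh,K\}$. Then $C\le K$ and $C\le2Q$. Choose $\bar g_t\in\mathcal G_t$ with $\|\bar g_t-f\|_J\le\epsilon_t$ for $t\le T$, and form the chain. Since $\|\bar g_t-\bar g_{t-1}\|_J\le3\epsilon_t$, induction gives $u_t=\bar g_t$ on $\SJ$. Hence $\|u_t-f\|_J\le\epsilon_t$ for all $t$.

Let $f'(x)$ be the point nearest to $f(x)$ in the ball of radius $\epsilon_T$ about $u_T(x)$. Then $f'$ takes values in $\Ball$ and equals $f$ on $\SJ$. For $t\le T$ and all $x\in\X$,
\begin{equation}\label{eq:tail}
\|f'(x)-u_t(x)\|\le\epsilon_T+3\sum_{t<i\le T}\epsilon_i\le3\epsilon_t .
\end{equation}
By \eqref{eq:lip}, $\Gamma(f')\le\Gamma(u_T)+8\eta R\epsilon_T$. Summing (E2) along the chain, and using $\epsilon_T\le2Q/\sqrt n$ and $T\lesssim\Lambda$, proves (a).

\medskip\noindent\textbf{5. Proof of (b).}
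For each $t$, take $h\in\mathcal H_t$ satisfying (C1) and (C2). The corresponding function of type (I) vanishes on $\SJ$. By (E3) and (C2), we have $\|f-u_t\|\le2^{1-t}K+\epsilon_t$ outside a set of measure $\mathcal O((4^t+\beta_J)/(nk))$.

Consider a point where this inequality holds. If $t\ge T$, then $\|f-f'\|=(\|f-u_T\|-\epsilon_T)_+\le2^{1-t}K$. If $t<T$, then \eqref{eq:tail} and $C\le K$ give $\|f-f'\|\le6\cdot2^{-t}K$. Therefore
\begin{equation}\label{eq:weak}
\mu\big\{\|f-f'\|>6\cdot2^{-t}K\big\}\lesssim\frac{4^t+\beta_J}{nk}\qquad(t_0\le t\le T').
\end{equation}
Let $t_1=\lceil\log_4\beta_J\rceil$, which lies in $[t_0,T]$, and let $\Omega$ be the set in \eqref{eq:weak} at $t=t_1$. Then $\mu(\Omega)\lesssim\beta_J/(nk)$. Splitting $\Omega^c$ into dyadic level sets gives
\[
\E_\mu\big[\|f-f'\|^2\mathbf 1_{\Omega^c}\big]\lesssim4^{-T'}K^2+\sum_{t_1<t\le T'}4^{-t}K^2\cdot\frac{4^t}{nk}\lesssim\frac{\Lambda K^2}{nk}.
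\]

\medskip\noindent\textbf{6. Proof of (c).}
On $\SJ$ we have $\|P_ru_T\|^2\le2\|P_rf\|^2+2\epsilon_T^2$. Moreover $\operatorname{tr}(P_r\widehat\Sigma)\le r\hat\lambda$ and $4^T+\beta_J\le5n$. Applying (E3) to the functions of type (III) gives an absolute constant $C_0\ge1$ such that
\begin{equation}\label{eq:top}
\E_\mu\|P_ru_T\|^2\le32r\hat\lambda+32\epsilon_T^2+C_0R^2/k\qquad(1\le r\le\min\{k,d\}).
\end{equation}
Put $\lambda_*=64\hat\lambda+2C_0R^2/k$, and let $r$ be the number of eigenvalues of $\E_\mu u_Tu_T^\top$ that exceed $\lambda_*$. The trace of this matrix is at most $R^2$, so $r\le k$. If $r\ge1$, then
\[
32r\hat\lambda+C_0R^2/k\le\tfrac12r\lambda_*\le\tfrac12\E_\mu\|P_ru_T\|^2,
\]
and \eqref{eq:top} yields $\E_\mu\|P_ru_T\|^2\le64\epsilon_T^2$. The same bound holds for $r=0$, with $P_0=0$. Set
\[
p=(I-P_r)u_T,\qquad q=P_ru_T+(f'-u_T).
\]
Then $\|\E_\mu pp^\top\|_\sigma\le\lambda_*$ and $\E_\mu\|q\|\le9\epsilon_T\le18Q/\sqrt n$.

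\medskip\noindent\textbf{7. Proof of (d).}
Let $t$ be the least integer with $t\ge t_0$ and $2^{-t}K<R/4$. Then $4^t\le\max\{4\Lambda,64K^2/R^2\}$. If $t>T'$, then $4^t>nk$ and (d) is trivial. Otherwise take $h\in\mathcal H_t$ satisfying (C1) and (C2). Since $\|f\|_J\le R/2$, the function of type (II) vanishes on $\SJ$. By (E3) and (C2), we have $\|f\|\le3R/4+2^{-t}K<R$ outside a set of measure $\mathcal O((4^t+\beta_J)/(nk))$.
\end{proof}

\subsection{From the Surrogate to the Risk}

\begin{proposition}\label{prop:gen}
With probability at least $1-\delta$, every certified pair satisfies
\[
\Gamma(f)\lesssim\Lambda\bigg(\frac{\eta R\min\{\Qh,K\}}{\sqrt n}+\frac{\eta RK}{\sqrt{n\hat k}}+\frac{M(n-|J|)}n+\frac M{\sqrt n}\bigg).
\]
If $f=\Pi F$, the same bound holds for $\Gamma(F)$ after adding $MK^2/(R^2n)$ to the right side.
\end{proposition}

\begin{proof}
If $\beta_J>n/32$, the right side exceeds $M/32$ and there is nothing to prove. Otherwise apply Proposition~\ref{prop:sur}. Put $\xi=(f-f')\mathbf 1_{\Omega^c}$ and $f''=f'+\xi$. The map $f''$ takes values in $\Ball$ and equals $f$ outside $\Omega$, and $\|\xi\|\le2R$. Since $\bar{\mathcal D}_c\le2\mu$, a fresh tuple meets $\Omega$ with probability at most $(2k+2)\mu(\Omega)\lesssim\beta_J/n$. Also $\Lhat(f')\le\Lhat(f)+M(n-|J|)/n$. Hence
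\begin{equation}\label{eq:split}
\Gamma(f)\le\Gamma(f')+\big[\Lun(f'')-\Lun(f')\big]+\mathcal O(M\beta_J/n).
\end{equation}

On a fresh tuple, the $i$-th score of $f''$ minus that of $f'$ equals
\[
\Big[\xi(x)^\top\big(f''(x^+)-f''(x_i^-)\big)+f'(x)^\top\xi(x^+)-q(x)^\top\xi(x_i^-)\Big]-p(x)^\top\xi(x_i^-).
\]
For every $i$, the bracket is at most $2R\|\xi(x)\|+R\|\xi(x^+)\|+2R\|q(x)\|$ in absolute value. The pair $(x,x_i^-)$ has law $\sum_c\rho(c)\,\mathcal D_c\otimes\bar{\mathcal D}_c\le2\,\mu\otimes\mu$, so
\[
\E\big(p(x)^\top\xi(x_i^-)\big)^2\le2\,\|\E_\mu pp^\top\|_\sigma\,\E_\mu\|\xi\|^2 .
\]
We apply the $\ell^\infty$-Lipschitz property to the bracket and the $\ell^2$-Lipschitz property to the last term. By Jensen's inequality and parts (b) and (c),
\begin{align*}
\Lun(f'')-\Lun(f')
&\le3\eta R\,\E_\mu\|\xi\|+2\eta R\,\E_\mu\|q\|+\eta_2\sqrt{2k\,\|\E_\mu pp^\top\|_\sigma\,\E_\mu\|\xi\|^2}\\
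&\lesssim\frac{\sqrt\Lambda\,\eta RK}{\sqrt{nk}}+\frac{\eta RQ}{\sqrt n}+\frac{\sqrt\Lambda\,K}{\sqrt n}\Big(\eta_2\hat\lambda^{1/2}+\frac{\eta_2R}{\sqrt k}\Big).
\end{align*}
By the definition of $\hat k$, both terms in the last parenthesis are at most $\eta R\,\hat k^{-1/2}$. Substituting this and part (a) into \eqref{eq:split} proves the first claim.

If $f=\Pi F$, then $F=f$ wherever $\|f\|<R$, and in particular on $\SJ$. Thus
\[
\Gamma(F)\le\Gamma(f)+M(2k+2)\,\mu\{\|f\|=R\}+M(n-|J|)/n,
\]
and part (d) proves the second claim.
\end{proof}

\section{Bounds for Neural Networks}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $K=2\sqrt\chi\,R\RA$, with $\chi$ as in Lemma~\ref{lem:net}. By Proposition~\ref{prop:gen}, it suffices to construct maps $h_t$ that certify every pair $(\Pi\FA,J)$ in the theorem.

Fix $t$ and put $\theta=2^{-t}K/R$. If $\theta>1$, then $h_t\equiv0$ satisfies (C1) and (C2). Otherwise apply \eqref{eq:alloc} with $y_l=a_l$, $\gamma_l=2b_{l-1}\hat\rho_l$ and $\epsilon=\theta$. Here $Y=2\RA$, so
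\[
\sum_l2b_{l-1}\hat\rho_lr_l=\theta,\qquad\chi\sum_la_l^2/r_l^2=4^t .
\]
Draw $\bar\pA$ from Lemma~\ref{lem:net} with these radii, and write $z_l=\FA^{1\to l}(x)$ and $\bar z_l=F_{\bar\pA}^{1\to l}(x)$. Define $h_t(x)=\Pi\bar z_L$ if $\|\bar z_l\|\le2b_l$ for all $0\le l<L$, and $h_t(x)=\star$ otherwise. This definition does not involve $\pA$.

The event of Lemma~\ref{lem:net} has probability at least $\exp(-4^t)$. At a point $x$ satisfying \eqref{eq:close},
\[
\|\bar z_l-z_l\|\le\rho_ls_l\|\bar z_{l-1}-z_{l-1}\|+\rho_lr_l\|\bar z_{l-1}\|.
\]
Hence, if $\|\bar z_l\|\le2b_l$ for all $l<u$, then
\begin{equation}\label{eq:prop}
\|\bar z_u-z_u\|\le\sum_{l\le u}2b_{l-1}r_l\,\rho_l\prod_{m=l+1}^u\rho_ms_m\le\theta b_u .
\end{equation}
Take $u=L$. Since $\Pi$ is $1$-Lipschitz and $\theta b_L\le2^{-t}K$, this gives (C2). For $x\in\SJ$ we have $\|\bar z_0\|\le b_0$, and induction with \eqref{eq:prop} gives $\|\bar z_u\|\le(1+\theta)b_u\le2b_u$ for all $u$. So $h_t(x)\ne\star$, and (C1) holds as well. \qed

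\subsection{Proof of Proposition \ref{prop:codes}}

(i) Let $g_t=F_{\mathbf M+2^{-t}\mathbf Z}$, where $\mathbf M=(M^{(l)})_l$. Let $U$ be the set of $\mathbf E$ such that $\|\Pi F_{\pA\pm\mathbf E}-\FA\|_J\le2^{-t}Q$ for both signs. This set is symmetric, and $\Prob(2^{-t}\mathbf Z\in U)\ge1/2$. By \eqref{eq:shift},
\[
\Prob(\mathbf M+2^{-t}\mathbf Z-\pA\in U)\ge\tfrac12\exp(-4^t/2)\ge\exp(-4^t).
\]

(ii) Apply \eqref{eq:alloc} with $y_l=a_l$, $\gamma_l=\kappa_l$ and $\epsilon=2^{-t}\sqrt\chi\,Y$. Let $g_t=F_{\bar\pA}$, with $\bar\pA$ from Lemma~\ref{lem:net}. With probability at least $\exp(-4^t)$, \eqref{eq:close} holds on $\SJ$. For $x\in\SJ$, set
\[
E^{(l)}=(\bar A^{(l)}-A^{(l)})\,\bar z_{l-1}\bar z_{l-1}^\top/\|\bar z_{l-1}\|^2,
\]
with $E^{(l)}=0$ if $\bar z_{l-1}=0$. Then $\|E^{(l)}\|_\sigma\le r_l$, and $F_{\pA+\mathbf E}(x)=F_{\bar\pA}(x)$ by induction on the layers. By \eqref{eq:stable}, $\|\Pi g_t-\FA\|_J\le\epsilon$. Hence $\Qh\le\sqrt\chi\,Y$.

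(iii) Take the maps $h_t$ of Appendix~\ref{app:main} for the second class, with their constant $K'=\tO(b_L\widehat{\mathcal R}_{\mathcal A'})$. Let $g_t$ be $h_t$ with $\star$ replaced by $0$. By (C1), $\|g_t-\FA\|_J\le2^{-t}K'+\epsilon$ with probability at least $\exp(-4^t)$. It remains to note that $2^t\le2\sqrt n$ for $t\le T$. \qed

\subsection{Proof of Theorem \ref{thm:local}}

An $m\times p$ matrix $G$ with independent standard normal entries satisfies $\Prob(\|G\|_\sigma>\sqrt m+\sqrt p+y)\le e^{-y^2/2}$ for $y\ge0$ \cite[Theorem II.13]{ds}. Put $\omega_l=\sqrt{d_l}+\sqrt{d_{l-1}}+\sqrt{2\log(2L)}$. Apply \eqref{eq:alloc} with $y_l=\alpha_l\omega_l$, $\gamma_l=\kappa_l$ and $\epsilon=2^{-t}Y$, and set $K=3Y=\tO(\mathcal K)$.

Let $U=\{\mathbf E:\|E^{(l)}\|_\sigma\le r_l\text{ for all }l\}$. Let $\bar\pA=\mathbf M+\mathbf Z$, where layer $l$ of $\mathbf Z$ has independent $N(0,r_l^2/\omega_l^2)$ entries. Then $\Prob(\mathbf Z\in U)\ge1/2$. By \eqref{eq:shift} and \eqref{eq:alloc},
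\[
\Prob(\bar\pA-\pA\in U)\ge\tfrac12\exp(-4^t/2)\ge\exp(-4^t).
\]
Define $h_t(x)=\Pi F_{\bar\pA}(x)$ if $\|\Pi F_{\bar\pA+\mathbf E}(x)-\Pi F_{\bar\pA}(x)\|\le3\epsilon$ for all $\mathbf E\in U$, and $h_t(x)=\star$ otherwise. By continuity it is enough to check countably many $\mathbf E$, so $h_t$ is measurable.

Suppose that $\bar\pA-\pA\in U$. Wherever $h_t\ne\star$, the choice $\mathbf E=\pA-\bar\pA$ gives $\|h_t-\Pi\FA\|\le3\epsilon=2^{-t}K$. This proves (C2). For $x\in\SJ$ and $\mathbf E\in U$, \eqref{eq:stable} gives
\[
\|\Pi F_{\bar\pA}(x)-\FA(x)\|\le\epsilon,\qquad\|\Pi F_{\bar\pA+\mathbf E}(x)-\FA(x)\|\le2\epsilon .
\]
So $h_t(x)\ne\star$, and (C1) holds. Proposition~\ref{prop:gen} completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:down}}

As before, we may assume $\beta_J\le n/32$. Apply Proposition~\ref{prop:sur} to $f=\Pi\FA$, with the maps $h_t$ of Appendix~\ref{app:main}. Let $w_c=\E_{\mathcal D_c}f'\in\Ball$. A negative can be generated by drawing its class $c_i^-$ first. Jensen's inequality, applied conditionally on $x$ and all the classes, then gives $\Lsup(f',w)\le\Lun(f')$. Since $\FA=f$ wherever $\|f\|<R$,
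\[
\Lsup(\FA,w)\le\Lun(f')+2\eta R\,\E_\mu\big[\|f-f'\|\mathbf 1_{\Omega^c}\big]+M\mu(\Omega)+M\mu\{\|f\|=R\}.
\]
Finally, $\Lun(f')\le\Lhat(\FA)+M(n-|J|)/n+\Gamma(f')$. Parts (a), (b) and (d) of Proposition~\ref{prop:sur} give the result. \qed

\section{Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{1. The construction.}
There are $d\ge2$ equally likely classes. An input of class $c$ is $x=(\mathbf e_c,\omega)\in\R^d\times\R^D$. Its \emph{tag} $\omega$ is either zero or a standard basis vector, and is independent of the class. Let $\mathbf u=d^{-1/2}\mathbf 1\in\R^d$. For $w\in[0,1]^D$ with $\|w\|\le a$, consider the ReLU network with weights
\[
A^{(1)}=\begin{pmatrix}I_d&0\\0&w^\top\end{pmatrix},\qquad A^{(2)}=\begin{pmatrix}I_d&\mathbf u\end{pmatrix}.
\]
The reference matrices are those with $w=0$. Take $a_1=a_2=a$, $s_1=\max\{1,a\}$, $s_2=\sqrt2$ and $b_0=b_1=b_2=2$. The network belongs to the class and obeys the activation bounds everywhere. We have $\hat\rho_1=2^{-1/2}$ and $\hat\rho_2=1/2$, so $\RA=(1+2^{1/3})^{3/2}a\in[3a,4a]$.

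Write $y(x)=w^\top\omega$, so that $\FA(x)=\mathbf e_c+y(x)\mathbf u$. Negatives never share the class of the anchor, and the scores are therefore
\begin{equation}\label{eq:score}
v_i=1+\big(y(x^+)-y(x_i^-)\big)\big(d^{-1/2}+y(x)\big).
\end{equation}
Let $\ell(v)$ be the mean of the $m$ largest numbers among $\min\{1,\eta(\theta-v_i)_+\}$, $1\le i\le k$, for a threshold $\theta$ chosen below. This loss is a maximum of averages over $m$ coordinates. It is thus Lipschitz with constants $\eta$ and $\eta_2=\eta/\sqrt m$.

\medskip\noindent\textbf{2. Part (a).}
Take $\theta=1$, $D=20nm$ and $\gamma=a/\sqrt D\le1$. The tag is a uniformly random basis vector with probability $m/(2k)$, and is zero otherwise. Set $w_i=\gamma$ if the $i$-th basis vector is absent from the data, and $w_i=0$ otherwise. The network agrees with the reference network $F_{\mathbf M}$ on all sample points. So $\Lhat(\FA)=0$, and $\Qh=0$ for the constant code $g_t=F_{\mathbf M}$.

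The matrix $\widehat\Sigma$ is diagonal with trace $1$. Each diagonal entry is an average of $n$ independent variables in $[0,1]$ with mean $1/d$. By Chernoff's bound, $1/d\le\hat\lambda\le2/d$ except with probability $de^{-n/(3d)}\le1/10$. On this event, $\hat k=\min\{k,4m/\hat\lambda\}\in[md,4md]$.

Since $k\ge2$, the expected number of sample points with a nonzero tag is at most $nm$. With probability at least $9/10$, at most $10nm=D/2$ basis vectors occur. Suppose this happens, and let $X$ count the negatives of a fresh tuple with $y(x_i^-)=\gamma$. Then $X$ is binomial with mean in $[m/4,m/2]$, so $\E X^2\le(1+m/2)\E X\le\frac32m\,\E X$. Consequently
\[
\E\min\{X,m\}\ge\E\Big[X-\frac{X^2}{4m}\Big]\ge\frac58\,\E X\ge\frac{5m}{32}.
\]
Independently of $X$, we have $y(x^+)=0$ with probability at least $1/2$. In that case \eqref{eq:score} gives $v_i\le1-\gamma/\sqrt d$ for each of the $X$ negatives. Hence
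\[
\Lun(\FA)\ge\frac5{64}\min\Big\{1,\frac{\eta a}{\sqrt{20nmd}}\Big\}.
\]
Both events hold with probability at least $4/5$, and $md\le\hat k$ gives the claim.

\medskip\noindent\textbf{3. Part (b).}
Take $d=2$, $m=k$, $D=2n^2(k+2)^2$, $\gamma=a/\sqrt n$ and $\theta=1+\gamma/\sqrt2$. Since $\eta_2=\eta/\sqrt k$, we have $\hat k=k$. Let every tag be a uniformly random basis vector. With probability at least $3/4$, the $n(k+2)$ tags in the data are distinct. Set $w_i=\gamma$ on the tags of the $n$ positives, and $w_i=0$ elsewhere, so that $\|w\|=a$.

By \eqref{eq:score}, every training score equals $\theta$, and $\Lhat(\FA)=0$. A fresh tuple avoids these $n$ tags with probability at least $1-n(k+2)/D\ge1/2$, and then all its scores equal $1$. Therefore $\Lun(\FA)\ge\frac12\min\{1,\eta a/\sqrt{2n}\}$.
\end{proof}

\end{document}
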